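\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{len}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf Exact Source Seeking with Order-Optimal Travel\\ among Unknown Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that reads only the value of a potential at its own position must reach the minimizer while avoiding convex obstacles that it discovers on the way. Existing extremum seeking solutions reach a neighborhood of the source after suitable tuning. This work obtains exact, collision-free convergence from every initial position and determines the necessary travel up to constant factors. In the plane, we give a scheme based on circular dithers that works for all convex obstacles and every continuous potential with a single local minimum. It converges for every value of its parameters. For a small initial amplitude, the entire path, dither included, is at most $600\lambda$ times the initial distance to the source. Here $\lambda$ measures the elongation of the obstacles and equals $\pi/2$ for disks. The bound depends neither on the potential nor on the number of obstacles, and the factor $\lambda$ is unavoidable. In each dimension $n\ge3$, we show that the optimal travel among obstacles of bounded elongation is of order $\kappa^{(n-2)/4}$ for strongly convex potentials with condition number $\kappa$.
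\end{abstract}

\section{Introduction}

A robot sent to find a leak or a radio beacon is not given the coordinates of its goal. It has a signal that grows stronger near the source, and it usually has no map of what stands in the way. Its battery is also limited, so the distance it covers matters as much as its eventual arrival.

The task can be modeled as minimizing an unknown potential along a path in a space punctured by obstacles. Ang\'elico, Chamon, Paternain, Ribeiro, and Pappas~\cite{Angelico} address it in the plane by applying sinusoidal extremum seeking control~(ESC) to a navigation function. Their Theorem~1 states that the agent reaches a neighborhood of the source without collisions if the potential is strongly convex, the dither is small, the time scales of the loop are separated, and the obstacles are inflated by a safety guard. The navigation function is itself guaranteed to be valid only for sufficiently curved obstacles~\cite{Paternain}. An earlier combination of the same tools gives practical convergence from almost every initial condition~\cite{Durr}.

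Two questions remain: (i)~whether scalar readings suffice to reach the source exactly, from everywhere, and without tuning, and (ii)~how far the agent must travel. Regarding~(i), hybrid ESC gives practical convergence around a single obstacle~\cite{Poveda}. Safety filters give practical safety and convergence~\cite{Williams}, and logarithmic barriers give strict safety with local practical convergence~\cite{WangLBF}. Hybrid feedback converges globally among many obstacles when the target position is known~\cite{Sawant}, or when the potential and its gradient can be evaluated away from the agent~\cite{Zhang}. Circular scans are used to estimate gradients in the absence of obstacles in~\cite{WangScan}.

The closest work on~(ii) is the intensity-based bug algorithm of Taylor and LaValle~\cite{Taylor}. It handles non-convex planar obstacles, but it uses a sensor that aligns the robot with the source or the gradient. Its length bound, like the classical ones~\cite{Lumelsky}, involves the perimeters of the obstacles. In empty space, travel proportional to the initial distance is possible given half-plane hints~\cite{Bouchard} or approximate distances to the target~\cite{Cabello}.

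This paper answers both questions with new controllers. Using obstacle detours and Steiner points~(Section~\ref{S:background}), we obtain exact convergence in the plane along a path whose length bound does not involve the potential, which need not be convex or differentiable. In dimension $n\ge3$ we obtain travel of order $\kappa^{(n-2)/4}$~(Section~\ref{S:main}). We then show that both bounds are optimal up to constant factors~(Section~\ref{S:performance}).

\section{Problem Formulation}\label{S:problem}

Let $\calX\subset\setR^n$, $n\ge2$, be compact and convex with non-empty interior. The obstacles $\calO_i$ are finitely many non-empty open convex sets whose closures are pairwise disjoint and contained in $\interior(\calX)$. They may have corners and flat sides, and the gaps between them may be arbitrarily narrow. As in~\cite{Angelico}, the free space
\begin{equation}
	\calF=\calX\setminus\bigcup_i\calO_i
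\end{equation}
includes their boundaries. We write $B(c,r)$ for the closed ball of center $c$ and radius $r$.

Let $\lambda\ge1$ be the least number such that any two points $y,y'$ of the same $\partial\calO_i$ are joined in $\partial\calO_i$ by a path of length at most $\lambda\norm{y-y'}$. It is finite because the boundary of a convex body is bi-Lipschitz equivalent to a sphere.

The source $p^\star\in\interior(\calF)$ minimizes an unknown potential $f_0:\calX\to\setR$. The agent is a velocity-actuated particle that starts at $p_0\in\calF$ and reads $f_0(p(t))$. It knows $\calX$ and keeps track of its position by integrating its velocity. Following~\cite{Angelico,Paternain}, it learns an obstacle upon coming within a positive, arbitrarily small, sensing range of it. Let $D=\norm{p_0-p^\star}$ and let $\delta\in(0,\infty]$ be the distance from $p^\star$ to the obstacles. The agent is not given $D$, $\delta$, or $\lambda$.

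Strategies are causal. That is, in a given environment, if two potentials yield the same readings up to time $t$ along the trajectory generated by one of them, then both generate the same trajectory up to time $t$. We seek a strategy for which $p(t)\in\calF$ at all times, $p(t)\to p^\star$, and the \emph{travel}
\begin{equation}
	\len(p)=\int_0^\infty\norm{\dot p(t)}\,dt
\end{equation}
is small. A persistent dither, as in~\cite{Angelico,Durr}, makes the travel infinite.

\section{Technical Background}\label{S:background}

Our solution uses two tools. The first makes any planned path collision-free. The second selects points from shrinking convex sets with little movement.

\subsection{Detours}\label{S:detours}

Let $\gamma$ be a rectifiable path with endpoints in $\calF$, parametrized at constant speed, and let $\gamma_1$ be its nearest-point projection onto $\calX$. On each maximal open interval during which $\gamma_1$ lies in an obstacle, replace it by a constant-speed shortest path on the boundary of that obstacle with the same endpoints. We call the result $\tilde\gamma$ the \emph{detour} of $\gamma$. It can be followed online, since each obstacle is known by the time it is reached. Such detours are standard for line segments~\cite{Lumelsky,Pelc}. We also need to know that they preserve winding numbers.

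\begin{lemma}\label{L:detour}
The detour lies in $\calF$ and $\len(\tilde\gamma)\le\lambda\len(\gamma)$. If $n=2$, $\gamma$ is closed, and $w\in\calF$ is not on $\tilde\gamma$, then $w$ is not on $\gamma$ and the two curves have the same winding number about $w$.
\end{lemma}

\begin{proof}
Projection does not increase the Lipschitz constant, and the replacements multiply it by at most $\lambda$. This gives the length bound. Every free point of $\gamma_1$ is on $\tilde\gamma$, so $w$ is not on $\gamma_1$. Deform $\gamma$ linearly into $\gamma_1$, and then $\gamma_1$ linearly into $\tilde\gamma$. In the first deformation, a point that moves stays outside $\calX$ until it arrives. In the second, it stays in an open convex obstacle until it arrives. Hence neither deformation meets $w$.
\end{proof}

Detours also let the agent \emph{approach} any $z\in\calX$ from $p\in\calF$, by which we mean moving to a free point nearest to $z$. It follows the segment toward $z$ with detours. If $z$ lies in an obstacle, it leaves the segment at the first boundary point $y$ of that obstacle and moves along the boundary to a point $x$ nearest to $z$. Since $\norm{x-y}\le2\norm{y-z}$, approaching $z$ costs at most $2\lambda\norm{p-z}$.

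\subsection{Steiner Points}

Let $\calK\subset\setR^n$ be non-empty, compact, and convex, with support function $\sigma_\calK(\xi)=\max_{y\in\calK}\xi^Ty$. Its Steiner point is $s(\calK)=n\,\E[\sigma_\calK(\xi)\,\xi]$, where $\xi$ is uniform on the unit sphere. It satisfies $s(\calK)\in\calK$~\cite[Sec.~1.7]{Schneider}. For nested sets $\calK_1\supset\dots\supset\calK_J$ of this kind, the support functions decrease, so
\begin{equation}\label{E:steiner}
\begin{aligned}
	\sum_{j<J}\norm{s(\calK_j)-s(\calK_{j+1})}
	&\le n\,\E[\sigma_{\calK_1}(\xi)-\sigma_{\calK_J}(\xi)]\\
	&\le n\diam(\calK_1).
\end{aligned}
\end{equation}
This way of bounding movement is due to Bubeck, Klartag, Lee, Li, and Sellke~\cite{Bubeck}.

\section{Exact Source Seeking with Scalar Measurements}\label{S:main}

\subsection{Planar Environments}

We keep the circular dither of sinusoidal ESC, but use it to enclose the source instead of estimating a gradient. Demodulation is replaced by the classical device of holding the best reading. The underlying principle is that the best point of a separating set indicates on which side a local minimum lies. It is known from local search on graphs~\cite{Llewellyn} and is related to the trapping of gradient flows~\cite{Mikulincer}. The difficulty here is that the obstacles hide parts of the separating set.

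Let $e_j=(\cos\frac{2\pi j}{20},\sin\frac{2\pi j}{20})^T$ for $j=1,\dots,20$. A \emph{round} with center $c\in\calF$ and amplitude $\alpha>0$ starts with the agent at $c$ and has three steps.
\begin{enumerate}
\item For each $j$, follow the detour of the circle of center $c+\alpha e_j$ and radius $\alpha$, from $c$ back to $c$. Let $m$ be the least reading on these loops and $q_0$ a point where it occurs.
\item If $q_0$ is on the boundary of an obstacle $\calO$, move to and follow a shortest path in $\partial\calO$ that covers $\partial\calO\cap B(c,2\alpha)$, unless this set is empty. If $f_0<m$ somewhere on this set, let $q$ be such a point. In all other cases let $q=q_0$.
\item Set $c^+=q$ if $q\in B(c,2\alpha)$, and $c^+=c$ otherwise. Move to $c^+$.
\end{enumerate}
Moves between points are detours of segments. Step~2 is a local form of the boundary sweep in~\cite{Lumelsky,Taylor}, applied to at most one obstacle per round. The round is \emph{conclusive} if $\norm{q-c}\le1.9\alpha$ and $q$ is on no obstacle boundary.

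Rounds are grouped in stages $k=1,2,\dots$ by a variant of the doubling used in search problems~\cite{Baeza}. Fix $\alpha_0>0$. Stage $k$ starts with $(c,\alpha)=(p_0,2^k\alpha_0)$ and repeats rounds with the update
\begin{equation}\label{E:update}
	(c,\alpha)\leftarrow(c^+,\alpha/2).
\end{equation}
If one of its first $2k+1$ rounds is conclusive, the stage continues forever. Otherwise the agent returns to $p_0$ after these rounds and begins stage $k+1$. Each round, together with any return trip, is run at constant speed in a fixed time $T$.

\begin{theorem}\label{T:plane}
Let $n=2$ and let $f_0$ be continuous, with no local minimizer on $\calX$ other than $p^\star$. For all $p_0\in\calF$ and $\alpha_0,T>0$, the trajectory stays in $\calF$, has bounded speed, and satisfies
\begin{equation}\label{E:plane}
	\len(p)\le600\,\lambda\,\max\{D,\ 2\alpha_0,\ 2\alpha_0^2/\delta\}
\end{equation}
and
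\begin{equation}\label{E:rate}
	\norm{p(t)-p^\star}\le A\lambda\,2^{-t/T},\qquad t\ge0,
\end{equation}
where $A$ depends only on $\alpha_0$, $D$, and $\delta$. In particular, $\len(p)\le600\lambda D$ whenever $\alpha_0\le\min\{D,\delta\}/2$.

If a positive bound $R\ge D$ is known, iterating~\eqref{E:update} from $(p_0,R/1.9)$ without restarts gives $\len(p)\le150\lambda R$, and $\norm{c-p^\star}\le2^{-j}R$ after $j$ rounds.
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

Compared with~\cite[Thm.~1]{Angelico}, Theorem~\ref{T:plane} needs no convexity or smoothness of the potential, no curvature condition, no small parameters, and no safety guard. Convergence is to the source itself, at a rate chosen by the user. The scheme only compares readings, so it is unaffected by an unknown strictly increasing sensor characteristic.

\subsection{Higher Dimensions}\label{S:higher}

For $n\ge3$, curves do not enclose regions, and we use convexity instead. Let $f_0$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and put $\kappa=L/\mu$. A round now starts at a point $c\in\calF$ with $\norm{c-p^\star}\le r$ and works at resolution $h=r/(12\sqrt\kappa)$.

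A \emph{probe} at $x\in\calF$ is a small finite-difference excursion, detailed in Appendix~B. It costs at most $\lambda h$ and yields an affine function $\ell$ with
\begin{equation}\label{E:probe}
\begin{aligned}
	\ell&\le f_0 &&\text{on }\calX,\\
	f_0&\le\ell+4Lh^2 &&\text{on }\calX\cap B(x,2h).
\end{aligned}
\end{equation}
A probe therefore gives information up to depth $2h$ inside an obstacle; compare the inexact oracles of~\cite{Devolder}. Given the probes $(x_j,\ell_j)$ made so far in the round, let $v_j$ be the minimum of $\ell_j$ on $\calX\cap B(x_j,2h)$ and let $v=\min_jv_j$. As in level methods~\cite{Lemarechal}, define
\begin{equation}\label{E:K}
	\calK=\{y\in\calX\cap B(c,r):\ \ell_j(y)\le v-Lh^2\ \ \forall j\}.
\end{equation}
The agent probes at $c$. Then, while $\calK\neq\emptyset$, it approaches $z=s(\calK)$, arrives at a free point $x$, and does one of the following.
\begin{enumerate}
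\item[(a)] If $\norm{x-z}\le h$, it probes at $x$.
\item[(b)] Otherwise $z$ lies in an obstacle $\calO$. The agent \emph{clears} $\calO$, i.e., probes as in Lemma~\ref{L:clear} until $\calK\cap\partial\calO=\emptyset$. It exits the loop if then $\calK\subset\calO$.
\end{enumerate}
Finally it moves to a probe point $c^+=x_i$ with $v_i=v$ and starts the next round with $(c^+,r/2)$.

\begin{theorem}\label{T:space}
Let $n\ge3$ and suppose that the agent knows $\mu$, $L$, and a positive bound $R\ge D$. Let $a$ be such that each $\calO_i$ contains an open ball of radius $\diam(\calO_i)/a$. Starting from $(c,r)=(p_0,R)$, every round ends after finitely many probes, and $\norm{c-p^\star}\le2^{-j}R$ after $j$ rounds. The trajectory stays in $\calF$, converges to $p^\star$, and satisfies
\begin{equation}\label{E:space}
	\len(p)\le C\,\kappa^{(n-2)/4}R,
\end{equation}
where $C$ depends only on $n$, $\lambda$, and $a$.
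\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

\section{Performance Results}\label{S:performance}

We now compare these guarantees with what any strategy can achieve, and state their limitations.

\subsection{Optimality in the Plane}

Every path to the source has length at least $D$. For small $\alpha_0$, the planar scheme is therefore within a factor $600\lambda$ of an agent that knows both the map and the source. For disks, as in the experiments of~\cite{Angelico}, this factor is $300\pi$ regardless of their number, sizes, and spacing.

The dependence on $\lambda$ in the bound $600\lambda D$ is necessary in every environment. Indeed, take two points on the boundary of one obstacle whose ratio of boundary distance to Euclidean distance is close to $\lambda$. Projection onto the closure of that obstacle maps any free path between them to a boundary path that is no longer. If $p_0$ is one of these points and $p^\star$ is very near the other, then even the shortest free path has length close to $\lambda D$.

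\subsection{Optimality in Higher Dimensions}

The exponent in~\eqref{E:space} is exact, even for one known spherical obstacle.

\begin{theorem}\label{T:lower}
For each $n\ge3$ there are $c_n,\kappa_n>0$ with the following property. Let $L/\mu=\kappa\ge\kappa_n$ and $R>0$. There are an environment with one spherical obstacle, a point $p_0$, and a finite family of $\mu$-strongly convex potentials with $L$-Lipschitz gradients and $D\le R$, such that every collision-free strategy that converges to the source for all of them has
\begin{equation}
	\len(p)\ge c_n\,\kappa^{(n-2)/4}R
\end{equation}
for one of them. This remains true if the agent knows the map and also reads $\nabla f_0(p(t))$. For randomized strategies it holds in expectation.
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

Thus the optimal travel in three dimensions is of order $\kappa^{1/4}R$, and Theorem~\ref{T:plane} has no analogue for $n\ge3$. The obstacles are responsible for this growth. Without them, case~(b) never occurs and the proof of Theorem~\ref{T:space} gives $\len(p)\le CR$.

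\subsection{Margins and Limitations}

The agent may slide along obstacle boundaries. To keep a positive distance, one can apply the results to obstacles inflated by any amount for which the assumptions of Section~\ref{S:problem} still hold. This amount is unrelated to the parameters of the controller.

Our analysis assumes exact readings and exact odometry. Unlike the loop of~\cite{Angelico}, our schemes use switching logic and produce paths with corners. The constants have not been optimized, and we report no experiments.

\section{Conclusions}

We studied how far an agent must travel to reach a source among unknown convex obstacles using scalar readings. In the plane, circular dithers with peak holding converge exactly from every initial position for every continuous potential with a single local minimum, with travel of the optimal order $\lambda D$. In dimension $n\ge3$, the optimal travel for strongly convex potentials is of order $\kappa^{(n-2)/4}$. Noisy readings, moving sources, and vehicles with bounded acceleration are not covered by these results and are natural next steps.

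\begin{thebibliography}{99}
\bibitem{Angelico} B.~A. Ang\'elico, L.~F.~O. Chamon, S.~Paternain, A.~Ribeiro, and G.~J. Pappas, ``Source seeking in unknown environments with convex obstacles,'' arXiv:1909.07496, 2019.
\bibitem{Paternain} S.~Paternain, D.~E. Koditschek, and A.~Ribeiro, ``Navigation functions for convex potentials in a space with convex obstacles,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{Durr} H.-B. D\"urr, M.~S. Stankovi\'c, D.~V. Dimarogonas, C.~Ebenbauer, and K.~H. Johansson, ``Obstacle avoidance for an extremum seeking system using a navigation function,'' in \emph{Proc. ACC}, 2013.
\bibitem{Poveda} J.~I. Poveda, M.~Benosman, A.~R. Teel, and R.~G. Sanfelice, ``Robust coordinated hybrid source seeking with obstacle avoidance in multivehicle autonomous systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
\bibitem{Williams} A.~Williams, M.~Krsti\'c, and A.~Scheinker, ``Semiglobal safety-filtered extremum seeking with unknown CBFs,'' \emph{IEEE Trans. Autom. Control}, vol.~70, 2025.
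\bibitem{WangLBF} Q.~Wang, P.~McNamee, and Z.~Nili Ahmadabadi, ``Logarithmic barrier functions for practically safe extremum seeking control,'' arXiv:2604.03138, 2026.
\bibitem{Sawant} M.~Sawant, I.~Polushin, and A.~Tayebi, ``N-dimensional convex obstacle avoidance using hybrid feedback control,'' arXiv:2403.11279, 2024.
\bibitem{Zhang} X.~Zhang, M.~Benosman, and J.~I. Poveda, ``Deadlock-free navigation of unicycles in multi-obstacle environments via vision-based hybrid control,'' arXiv:2612.17985, 2026.
\bibitem{WangScan} B.~Wang and I.~Sitaldin, ``Partial-scan-and-move source seeking for mobile robots,'' arXiv:2609.23786, 2026.
\bibitem{Taylor} K.~Taylor and S.~M. LaValle, ``Intensity-based navigation with global guarantees,'' \emph{Autonomous Robots}, vol.~36, 2014.
\bibitem{Lumelsky} V.~J. Lumelsky and A.~A. Stepanov, ``Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape,'' \emph{Algorithmica}, vol.~2, 1987.
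\bibitem{Bouchard} S.~Bouchard, Y.~Dieudonn\'e, A.~Pelc, and F.~Petit, ``Deterministic treasure hunt in the plane with angular hints,'' in \emph{Proc. ISAAC}, 2018.
\bibitem{Cabello} S.~Cabello and P.~Giannopoulos, ``Searching in Euclidean spaces with predictions,'' arXiv:2408.04964, 2024.
\bibitem{Pelc} A.~Pelc and R.~N. Yadav, ``Advice complexity of treasure hunt in geometric terrains,'' arXiv:1811.06823, 2018.
\bibitem{Schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge Univ. Press, 2014.
\bibitem{Bubeck} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke, ``Chasing nested convex bodies nearly optimally,'' in \emph{Proc. SODA}, 2020.
\bibitem{Llewellyn} D.~C. Llewellyn, C.~Tovey, and M.~Trick, ``Local optimization on graphs,'' \emph{Discrete Appl. Math.}, vol.~23, 1989.
\bibitem{Mikulincer} S.~Bubeck and D.~Mikulincer, ``How to trap a gradient flow,'' in \emph{Proc. COLT}, 2020.
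\bibitem{Baeza} R.~A. Baeza-Yates, J.~C. Culberson, and G.~J.~E. Rawlins, ``Searching in the plane,'' \emph{Inform. Comput.}, vol.~106, 1993.
\bibitem{Devolder} O.~Devolder, F.~Glineur, and Y.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol.~146, 2014.
\bibitem{Lemarechal} C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov, ``New variants of bundle methods,'' \emph{Math. Program.}, vol.~69, 1995.
\bibitem{Dudley} R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, 1974.
\bibitem{Guzman} C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol.~31, 2015.
\end{thebibliography}

\section*{APPENDIX A: Proof of Theorem~\ref{T:plane}}

We first show that the twenty circles cut the region around $c$ into small cells. We then show that a round finds the cell of the source, and finally add up the travel.

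For a round with parameters $(c,\alpha)$ and $w\in\setR^2$, let
\[
	I(w)=\{j:\norm{w-c-\alpha e_j}<\alpha\}.
\]

\begin{lemma}\label{L:cells}
(i)~If $0<\norm{w-c}\le1.95\alpha$, then $I(w)\ne\emptyset$. (ii)~If $I(w)=I(w')\neq\emptyset$, then $w\in B(c,2\alpha)$ and $\norm{w-w'}\le0.63\alpha$.
\end{lemma}

\begin{proof}
If $I(w)\neq\emptyset$, then $0<\norm{w-c}<2\alpha$. In complex notation, every point in this range can be written as
\begin{equation}\label{E:rhombus}
	w-c=2\alpha\cos\psi\;e^{\mathrm{i}\phi}
	=\alpha e^{\mathrm{i}(\phi-\psi)}+\alpha e^{\mathrm{i}(\phi+\psi)}
\end{equation}
with $0<\psi<\pi/2$. Expanding the square shows that $j\in I(w)$ if and only if $\cos(\phi-2\pi j/20)>\cos\psi$. This says that the angle $2\pi j/20$ lies in the open arc $(\phi-\psi,\phi+\psi)$.

In~(i), $\cos\psi\le0.975<\cos(\pi/20)$. The arc is then longer than $2\pi/20$ and contains one of these angles.

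In~(ii), $I(w)$ is a proper non-empty run of cyclically consecutive indices. It confines each endpoint of the arc to an interval of length $2\pi/20$. Each of the two last terms of~\eqref{E:rhombus} is thus determined up to $2\alpha\sin(\pi/20)$, and $4\sin(\pi/20)<0.63$.
\end{proof}

\begin{lemma}\label{L:round}
Every round costs at most $140\lambda\alpha$. If the round is conclusive, or if $\norm{p^\star-c}\le1.9\alpha$, then $c^+=q$ and $\norm{q-p^\star}\le0.63\alpha$.
\end{lemma}

\begin{proof}
Step~1 costs at most $40\pi\lambda\alpha$ by Lemma~\ref{L:detour}. In Step~2, all points of $\partial\calO\cap B(c,2\alpha)$ are within boundary distance $4\lambda\alpha$ of any one of them. A shortest covering path thus has length at most $8\lambda\alpha$, and its endpoints are in $B(c,2\alpha)$. Reaching it costs at most $2\lambda\alpha$, and Step~3 costs at most $4\lambda\alpha$. The first claim follows from $40\pi+14<140$.

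For the second claim, note that $p^\star$ is the unique global minimizer. If $m=f_0(p^\star)$, then $q=p^\star$. Either hypothesis gives $q\in B(c,2\alpha)$, and we are done. Otherwise $q_0\ne p^\star$, and we consider
\[
	S=\{w\in\calX:f_0(w)<m\}.
\]
This set is connected. Indeed, its components are open relative to $\calX$. The minimum of $f_0$ on the closure of a component is below $m$, so it is attained in that component. The point attaining it is a local minimizer and must be $p^\star$.

The set $S$ misses the twenty loops of Step~1, and in particular $c\notin S$. The winding number of each loop is therefore constant on $S$. Lemma~\ref{L:detour} transfers this to the circles:
\begin{equation}\label{E:signature}
	I(w)=I(p^\star)\quad\text{for all }w\in S\cap\calF.
\end{equation}
By~\eqref{E:signature} and Lemma~\ref{L:cells}(ii), it suffices to prove that
\begin{equation}\label{E:goal}
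	I(p^\star)\ne\emptyset\quad\text{and}\quad q\in\overline{S\cap\calF}.
\end{equation}
Since $q_0$ is not a local minimizer, $q_0\in\overline S$. If $q_0$ is on no obstacle boundary, then all nearby points of $\calX$ are free, so $q_0\in\overline{S\cap\calF}$.

Suppose that the round is conclusive. Then $q$ is on no obstacle boundary, so $q=q_0\in\overline{S\cap\calF}$. As $\norm{q-c}\le1.9\alpha$, some $w\in S\cap\calF$ satisfies $0<\norm{w-c}\le1.95\alpha$. Lemma~\ref{L:cells}(i) and~\eqref{E:signature} give~\eqref{E:goal}.

Suppose instead that $\norm{p^\star-c}\le1.9\alpha$. Since $p^\star\in S$, we have $p^\star\ne c$ and hence $I(p^\star)\ne\emptyset$. It follows from~\eqref{E:signature} that $S\cap\calF\subset B(c,2\alpha)$. If $q\ne q_0$, then $q\in S\cap\calF$. The only case left is $q=q_0\in\partial\calO$ for some obstacle $\calO$. Step~2 then found no point of $S$ on $\partial\calO\cap B(c,2\alpha)$, so $S$ misses all of $\partial\calO$. Being connected and containing $p^\star$, it also misses $\calO$. The other obstacles are at a positive distance from $q_0$. Hence the points of $S$ near $q_0$ are free, which proves~\eqref{E:goal}.
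\end{proof}

\begin{proof}[Theorem~\ref{T:plane}]
All motions are detours or boundary paths, so the agent stays in $\calF$. The conclusion of Lemma~\ref{L:round} reads $\norm{c^+-p^\star}\le1.26(\alpha/2)$. Once either hypothesis of that lemma holds, the second one therefore holds in all later rounds of the stage. In particular, the centers converge to $p^\star$ after a conclusive round. The same induction proves the statement for known $R$, with travel at most $280\lambda R/1.9\le150\lambda R$.

Let $K\ge1$ be the least integer such that
\[
	2^K\alpha_0\ge\max\{D/1.9,\ \alpha_0^2/\delta\}.
\]
If stage $K$ is reached, Lemma~\ref{L:round} applies from its first round on. Its round number $2K+1$ has amplitude $\alpha=2^{-K}\alpha_0\le\delta$. In that round $\norm{c-p^\star}\le1.26\alpha$ and $\norm{q-p^\star}\le0.63\alpha<\delta$. So $\norm{q-c}\le1.89\alpha$ and $q$ is on no obstacle boundary, i.e., the round is conclusive. Hence some stage $k\le K$ continues forever.

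The rounds of stage $k$ cost at most $280\lambda2^k\alpha_0$ in total. Each moves the center by at most $2\alpha$, so a return to $p_0$ costs at most $4\lambda2^k\alpha_0$. Summing over $k\le K$,
\begin{align*}
	\len(p)&\le568\,\lambda\,2^K\alpha_0\\
	&\le1136\,\lambda\max\{\alpha_0,\ D/1.9,\ \alpha_0^2/\delta\}.
\end{align*}
This implies~\eqref{E:plane}, and the speed never exceeds $\len(p)/T$. Since the length is finite and the centers converge to $p^\star$, so does $p(t)$.

Finally, $\norm{p(t)-p^\star}$ is at most the travel remaining at time $t$. In a round of amplitude $\alpha$ of the last stage, this is at most $280\lambda\alpha$. Stage $k$ starts at time $(k^2-1)T$. For $t\ge K^2T$ we thus have $\alpha\le\alpha_02^{K^2+K-t/T}$. For earlier times, the remaining travel is bounded by~\eqref{E:plane}. These two bounds give~\eqref{E:rate}.
\end{proof}

\section*{APPENDIX B: Proof of Theorem~\ref{T:space}}

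Throughout, $C$ denotes constants that depend only on $n$, $\lambda$, and $a$.

We start with the probe at $x\in\calF$. The set $\calF$ is the closure of its interior, and the agent knows it near $x$. It can therefore choose a ball $B(x',\epsilon)\subset\calF$ with $\epsilon$ and $d=\norm{x'-x}$ as small as desired. Forward differences of step $\epsilon$ at $x'$ give a vector $g$ with $\norm{g-\nabla f_0(x')}\le\sqrt nL\epsilon/2$. On $\calX$, the function $\ell_0(y)=f_0(x')+g^T(y-x')$ then differs from the tangent plane of $f_0$ at $x$ by at most
\[
	L\big(d^2/2+(d+\sqrt n\,\epsilon/2)\diam(\calX)\big).
\]
Choose $d$ and $\epsilon$ so that this is at most $Lh^2$ and $2d+2n\epsilon\le h$. The excursion, including the return to $x$, costs at most $\lambda h$. By convexity and smoothness, $\ell=\ell_0-Lh^2$ satisfies~\eqref{E:probe}.

The set $\calK$ in~\eqref{E:K} is compact and convex, and it can only shrink as probes are added. It misses every $B(x_j,2h)$, because $\ell_j\ge v$ on $\calX\cap B(x_j,2h)$. Consequently,
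\begin{equation}\label{E:remove}
	\text{a probe within $h$ of $z$ removes $B(z,h)$ from $\calK$.}
\end{equation}

To clear an obstacle, we divide its boundary into nearly flat patches using the construction of Dudley~\cite{Dudley}.

\begin{lemma}\label{L:clear}
In case~(b), let $\rho=\min\{\diam(\calO),2r\}$. The agent can achieve $\calK\cap\partial\calO=\emptyset$ with finitely many probes and travel at most $C\rho(\rho/h)^{(n-2)/2}$, ending within $2\rho$ of $z$.
\end{lemma}

\begin{proof}
We have $B(z,h)\subset\calO$ and $h\le r$, so $h\le\rho$. Put $b=\sqrt{\rho h}\in[h,\rho]$. The set $E=\partial\calO\cap B(c,r)$ lies in $B(z,\rho)$. So does the agent, which is at a free point nearest to $z$.

Let $Q$ be a cube with center $z$ and side $4\rho$. For each $y\in E$, choose an outer unit normal $\nu$ of $\calO$ at $y$, and let $w=y+t\nu$ be the point where the normal ray meets $\partial Q$. Then $t\ge\rho$. For two such points, convexity gives $\nu^T(y-y')\ge0$ and $\nu'^T(y'-y)\ge0$. Hence
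\begin{equation}\label{E:dudley}
\begin{aligned}
	\norm{w-w'}^2&\ge\norm{y-y'}^2+\norm{t\nu-t'\nu'}^2\\
	&\ge\norm{y-y'}^2+\rho^2\norm{\nu-\nu'}^2,
\end{aligned}
\end{equation}
where we used $\norm{t\nu-t'\nu'}^2=(t-t')^2+tt'\norm{\nu-\nu'}^2$.

Divide $\partial Q$ into $M\le C(\rho/b)^{n-1}$ congruent $(n-1)$-dimensional cubes of diameter at most $b$. Order them face by face so that consecutive cubes of a face are adjacent. Let $P_i$ be the set of $y\in E$ whose point $w$ lies in cube $i$, and let $H_i$ be its closed convex hull. By~\eqref{E:dudley}, $\diam(H_i)\le b$, and for $y,y'\in P_i$,
\[
	\nu^T(y-y')\le(\nu-\nu')^T(y-y')\le b^2/\rho=h.
\]
For fixed $y$, the inequality $\nu^T(y-y')\le h$ extends to all $y'\in H_i$. It shows that $y'+h\nu\notin\calO$. Since $H_i\subset\overline\calO$, every point of $H_i$ is within $h$ of $\partial\calO\subset\calF$.

The agent treats the non-empty patches in order. While $\calK\cap H_i\ne\emptyset$, it approaches $s(\calK\cap H_i)$ and probes. By~\eqref{E:remove}, consecutive Steiner points of a patch are more than $h$ apart. By~\eqref{E:steiner}, the distances between them sum to at most $nb$. A patch thus takes at most $1+nb/h$ probes, each within $h$ of its Steiner point, and costs at most $Cb$.

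The polygon through the centers of the cubes has length at most $C(Mb+\rho)$. By~\eqref{E:dudley}, reaching the first patch and moving between patches therefore cost at most $C(Mb+\rho)$ as well. The total is at most
\[
	C(Mb+\rho)\le C\rho(\rho/b)^{n-2}=C\rho(\rho/h)^{(n-2)/2}.
\]
At the end $\calK$ misses $E$, and hence $\partial\calO$. The agent is then within $\rho+h\le2\rho$ of $z$.
\end{proof}

\begin{proof}[Theorem~\ref{T:space}]
Consider a round with $\norm{c-p^\star}\le r$. We show that it terminates, that it halves this bound, and that it costs at most $Cr\kappa^{(n-2)/4}$.

Let $z_1,z_2,\dots$ be the Steiner points of the main loop. If the loop continues after $\calO$ is cleared, the connected set $\calK$ misses $\partial\calO$ and is not contained in $\calO$, so it misses $\overline\calO$. Hence no obstacle is cleared twice in the round. Together with~\eqref{E:remove}, this also gives $\norm{z_{j+1}-z_j}>h$ in both cases~(a) and~(b). By~\eqref{E:steiner}, the polygon through the $z_j$ has length at most $2nr$. The loop therefore ends after at most $1+2nr/h$ iterations.

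At that moment $\calK$ is empty or inside an obstacle, so $p^\star\notin\calK$. Since $p^\star\in\calX\cap B(c,r)$, some probe satisfies
\[
	f_0(p^\star)\ge\ell_j(p^\star)>v-Lh^2.
\]
Let $c^+=x_i$, and let $y\in\calX\cap B(x_i,2h)$ satisfy $\ell_i(y)=v$. By~\eqref{E:probe}, $f_0(y)\le v+4Lh^2<f_0(p^\star)+5Lh^2$. Strong convexity gives $\norm{y-p^\star}\le\sqrt{10\kappa}\,h$, so
\[
	\norm{c^+-p^\star}\le(\sqrt{10}+2)\sqrt\kappa\,h\le r/2.
\]

It remains to bound the travel. After case~(a), the agent is within $h$ of $z_j$. After case~(b), it is within $2\rho$ of $z_j$, and we charge the resulting extra distance to the clearing. By the bounds on the polygon and on the number of iterations, everything other than the clearings, including the final move, costs at most $Cr$.

For $t=2r,r,r/2,\dots$, consider the cleared obstacles with $t/2<\rho\le t$. Each contains one of the points $z_j$. Shrinking the obstacle about this point by the factor $\rho/\diam(\calO)$ shows that $\calO\cap B(z_j,t)$ contains a ball of radius $t/(2a)$. These balls are disjoint and lie within distance $t$ of the polygon, which is covered by $Cr/t$ balls of radius $t$. Comparing volumes, there are at most $Cr/t$ such obstacles. By Lemma~\ref{L:clear}, all clearings together cost at most
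\[
	C\sum_t\frac rt\;t\Big(\frac th\Big)^{\frac{n-2}2}
	\le Cr\Big(\frac rh\Big)^{\frac{n-2}2}\le Cr\,\kappa^{\frac{n-2}4},
\]
where the geometric series converges because $n\ge3$.

Summing over the rounds $r=2^{-j}R$ gives~\eqref{E:space}. All motions lie in $\calF$. The length is finite and the centers converge to $p^\star$, so $p(t)\to p^\star$.
\end{proof}

\section*{APPENDIX C: Proof of Theorem~\ref{T:lower}}

\begin{proof}
We hide the source just outside a ball, in one of many directions, so that it can be detected only from nearly the same direction. The potentials are built by locally smoothing maxima of affine functions, as is usual in oracle lower bounds~\cite{Guzman}.

By scaling, assume $\mu=1$ and $R=4$. Let $\calX=B(0,3)$, let the obstacle be the open unit ball, and fix $p_0$ with $\norm{p_0}=2$. Put
\[
	\tau=\sqrt{\frac{64n}{\kappa-1}},\quad
	\theta=\sqrt{2\tau},\quad\eta=\frac\tau8,\quad G=\frac8\tau,
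\]
with $\kappa$ large enough that $\tau\le1$. For a unit vector $u$, define $p_u^\star=(1+\eta)u$ and
\begin{align*}
	W_u(y)&=\max\{\xi^Ty:\norm\xi=1,\ \norm{\xi-u}\ge\theta\},\\
	g_u(y)&=\max\{-y^Tp_u^\star,\ G(W_u(y)-1+\tau/2)\},\\
	f_u(y)&=\norm y^2/2+\bar g_u(y),
\end{align*}
where $\bar g_u(y)$ is the average of $g_u$ over $B(y,\eta)$.

We first check that $f_u$ is admissible. The function $g_u$ is convex and $G$-Lipschitz. By the divergence theorem,
\begin{equation}\label{E:smooth}
	\nabla\bar g_u(y)=\frac n\eta\,\E[g_u(y+\eta\xi)\,\xi]
\end{equation}
for $\xi$ uniform on the unit sphere. This gradient is Lipschitz with constant $nG/\eta=\kappa-1$. So $f_u$ is $1$-strongly convex with $\kappa$-Lipschitz gradient.

Next, $W_u$ is $1$-Lipschitz and $W_u(u)\le1-\tau$. On $B(p_u^\star,\eta)$, the second term in $g_u$ is thus at most $G(2\eta-\tau/2)=-2$, whereas the first is at least $-\frac98\cdot\frac{10}8>-2$. Hence $g_u(y)=-y^Tp_u^\star$ on this ball, and~\eqref{E:smooth} gives $\nabla f_u(p_u^\star)=0$. The source is therefore $p_u^\star\in\interior(\calF)$, and $D\le4$.

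Now let $y\in\calF$ satisfy
\begin{equation}\label{E:away}
	\norm{\,y/\norm y-u\,}\ge2\theta.
\end{equation}
For $y'\in B(y,\eta)$, the unit vectors in the directions of $y'$ and $y$ differ by at most $2\eta\le\theta$. Hence $W_u(y')=\norm{y'}$. Moreover $\norm{y'}\ge1-\eta$, which implies
\[
	G(\norm{y'}-1+\tau/2)\ge\tfrac98\norm{y'}\ge-y'^Tp_u^\star.
\]
Indeed, the left side equals $3$ at $\norm{y'}=1-\eta$ and has slope $G\ge8$. So $g_u(y')=G(\norm{y'}-1+\tau/2)$ on $B(y,\eta)$. The value and gradient of $f_u$ at $y$ are thus the same for all $u$ that satisfy~\eqref{E:away}.

Take a maximal set $U$ of unit vectors at mutual distances at least $5\theta$. The balls of radius $5\theta$ about them cover the sphere, so $|U|\ge c'\theta^{-(n-1)}$ for some $c'=c'(n)>0$. For $u\in U$, let
\[
	\Omega_u=\{y\in\calF:\norm{\,y/\norm y-u\,}\le2\theta\}.
\]
These closed sets are at mutual distances at least $\theta$, because $y\mapsto y/\norm y$ is $1$-Lipschitz on $\calF$.

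Fix a deterministic strategy and let $p^u$ be its trajectory under $f_u$. It converges to an interior point of $\Omega_u$, so it first meets $\Omega_u$ at a finite time $T_u$. We claim that if $u'\ne u$ and $T_{u'}\le T_u$, then $p^u$ meets $\Omega_{u'}$ by time $T_u$. Note that $T_u>0$, since $p_0$ cannot lie in both sets. So $p^u$ satisfies~\eqref{E:away} on all of $[0,T_u]$. If it avoided $\Omega_{u'}$ on this interval, $f_u$ and $f_{u'}$ would give the same readings along it. By causality, $p^{u'}=p^u$ on $[0,T_u]$, which contradicts $T_{u'}\le T_u$.

Order $U$ by increasing $T_u$. By the claim, the $j$th trajectory meets at least $j$ of the sets $\Omega_u$, so its length is at least $(j-1)\theta$. For $\kappa$ large enough that $|U|\ge2$, it follows that
\begin{align*}
	\frac1{|U|}\sum_{u\in U}\len(p^u)&\ge\frac{(|U|-1)\theta}2\\
	&\ge\frac{c'}4\,\theta^{-(n-2)}\ge c_n\kappa^{(n-2)/4}R.
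\end{align*}
Some $u$ attains at least this average. For a randomized strategy that converges almost surely, the inequality holds for almost every value of the random seed. Taking expectations before choosing $u$ completes the proof.
\end{proof}

\end{document}
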